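\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\title{\sffamily The Information Cost of Dynamic Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a Gaussian VARMA model can be estimated when a fraction $\alpha$ of $T$ observations is replaced by outliers at known dates. The dates may depend on the past of the clean process, but not on the current innovation. For a finite autoregression, a small fixed $\alpha$ does not prevent consistency. We show that every other VARMA parameter loses identification at every $\alpha>0$, so that no estimator is consistent. The minimax error is of order $T^{-1/2}+\rho^{(1+o(1))/\alpha}$, where $\rho$ is the largest modulus of the inverse moving-average roots. Root-$T$ estimation therefore has a sharp threshold at $\alpha\log T=2\log(1/\rho)$. Below the threshold we obtain the exact efficiency bound at almost every parameter. Each outlier costs $\log T/\{2\log(1/\rho_j)\}$ observations of the $j$th coordinate of a rotated residual, where $\rho_j$ is the $j$th largest modulus. Patch removal attains the bound when each coordinate has its own patch length.
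\end{abstract}

\section{Introduction}\label{sec:intro}

An outlier in a time series affects more than one term of an estimation criterion. It enters the predictor of later observations, and with a moving-average component it does so indefinitely. Knowing the date of the outlier does not settle the matter, because the clean value that the predictor needs has been lost. A basic question is how much information about the clean model disappears with that value.

Yang and Sandberg (2026) study this problem with oracle knowledge of the contaminated dates. They point out that deleting the corresponding residuals leaves the criterion distorted, and they restore consistency by also deleting the next $\kappa$ residuals after each outlier. For a VAR($p$) model, $\kappa=p$ suffices. With a moving-average component, their sufficient conditions typically require $\kappa$ of order $\log T$ and a contamination rate with $\alpha\log T\to0$. They regard both the sparsity and the loss of observations as unavoidable. Their analysis, however, concerns residual-based subsample criteria. It leaves open whether another estimator could tolerate a fixed $\alpha$, or recover the information in the deleted patches.

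We answer these questions for all estimators. We allow the outlying values to be arbitrary and require only that their dates be predetermined, so that the decision to contaminate an observation does not use its innovation. This condition excludes ordinary selection bias. Under it, deletion causes no bias in static models, and patch removal causes none in autoregressions. The remaining difficulty is due to propagation.

We obtain three results. First, unless the process is a finite autoregression, its parameter is not identified at any positive contamination rate. Distinct parameters, combined with suitable mechanisms, give exactly the same law to the infinite sequence of observations and dates. Second, the minimax error is of order $T^{-1/2}+\rho^{(1+o(1))/\alpha}$, where $\rho$ is the largest modulus of the inverse moving-average roots. The scale $\alpha\log T$ thus belongs to the problem itself, and its critical value is $2\log(1/\rho)$. Third, when $\alpha\log T$ tends to a subcritical limit, we find the local asymptotic minimax variance and an estimator that attains it. In one dimension, the efficient estimator uses the patch removal operator with an explicit $\kappa$. In higher dimensions, it applies the operator separately to the coordinates of a rotated residual.

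The lower bounds rest on one construction. A hidden value has weight about $\rho^a$ in the predictor $a$ periods later. A parameter change of size $\Delta$ can therefore be offset by shifting the conditional law of that value by about $\Delta\rho^{-a}$. The mechanism produces this shift, one period at a time, by occasionally ending the clean run early. It can do so until $\rho^a$ is comparable to $\Delta$. We implement this with the splitting of conditional laws known from repeated games (Aumann and Maschler, 1995), and join the runs by the regeneration method of Nummelin (1978) and Athreya and Ney (1978).

Earlier work treats different questions. The literature that follows Fox (1972) studies influence, detection and bounded propagation for particular estimators (Martin and Yohai, 1986; Chen and Liu, 1993; Muler et al., 2009). Finite-sample guarantees are available for autoregressions with unknown outlier dates (Bhatia et al., 2016; Ruwanpathirana and Tyagi, 2026). An arbitrary outlier at a known date is effectively a missing value, and ARMA models with missing values are routinely estimated (Jones, 1980; Dunsmuir and Robinson, 1981; Harvey and Pierse, 1984; G\'omez et al., 1999). Those methods treat the dates as exogenous, or as ignorable in the sense of Rubin (1976). Our first result shows that no method extends to all predetermined dates. Ma et al.\ (2024) give minimax results under non-ignorable missingness for independent data. The closest analogue of our identification result arises in nonlinear panels with feedback (Chamberlain, 2022; Bonhomme et al., 2023). A clean run resembles a short panel whose individual effect is the hidden value. Bonhomme et al.\ prove non-identification in binary choice models and find numerically that identified sets shrink quickly with the length of the panel. In our setting, the rate of shrinkage and the efficiency bound can both be determined.

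Section~\ref{sec:model} sets out the model. Section~\ref{sec:limits} gives the results on identification, rates and efficiency. Section~\ref{sec:verify} verifies the non-degeneracy assumption, Section~\ref{sec:feasible} constructs the efficient estimator, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Predetermined Contamination and Its Propagation}\label{sec:model}

The clean process is the stationary $d$-dimensional solution of
\begin{equation}\label{eq:varma}
\phi(L)x_t=\theta(L)\varepsilon_t,\qquad
\phi(z)=I-\sum_{i=1}^p\Phi_iz^i,\quad \theta(z)=I+\sum_{i=1}^q\Theta_iz^i,
\end{equation}
where the $\varepsilon_t$ are independent $N(0,\Sigma)$ and $\Sigma$ is fixed and nonsingular. Our lower bounds allow $\Sigma$ to be known, and our estimators do not use it. Put $r=d(p+q)\geq1$. The parameter is the $d\times r$ matrix $\varphi=[\Phi_1,\dots,\Phi_p,\Theta_1,\dots,\Theta_q]$, which we also treat as a vector. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix.

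Let $s_t$ stack $x_{t-1},\dots,x_{t-p},\varepsilon_{t-1},\dots,\varepsilon_{t-q}$. The companion form of \eqref{eq:varma} is
\begin{equation}\label{eq:state}
x_t=\varphi s_t+\varepsilon_t,\qquad
s_{t+1}=A_\varphi s_t+B\varepsilon_t=F_\varphi s_t+Bx_t,\qquad F_\varphi=A_\varphi-B\varphi,
\end{equation}
where $B$ places its argument in the first $x$-block and the first $\varepsilon$-block.

\begin{assumption}[Parameter space]\label{as:space}
The set $\V$ is compact, non-empty and equal to the closure of its interior. At each $\varphi\in\V$, the model is causal and invertible and $\operatorname{Var}(s_t)$ is nonsingular.
\end{assumption}

The last condition is the usual requirement that clean data identify the coefficients (Hannan, 1969). Assumption~\ref{as:space} is maintained throughout, and $\varphi_0$ denotes an interior point of $\V$.

Write $\theta(z)^{-1}\phi(z)=I-\sum_{a\ge1}\pi_a(\varphi)z^a$, so that $\pi_a(\varphi)=\varphi F_\varphi^{a-1}B$. The clean residual is $e_t(\varphi)=x_t-\sum_a\pi_a(\varphi)x_{t-a}$. The non-zero eigenvalues of $F_\varphi$ are the reciprocals of the zeros of $\det\theta(z)$. Let $\rho_1(\varphi)\ge\dots\ge\rho_r(\varphi)$ be the moduli of all its eigenvalues, and abbreviate $\rho_j=\rho_j(\varphi_0)$. The case $\rho_1=0$ is that of a finite autoregression.

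The data are the pairs $(y_t,\delta_t)$, $t\geq1$, where $\delta_t\in\{0,1\}$ and
\begin{equation}
y_t=(1-\delta_t)x_t+\delta_t\xi_t .
\end{equation}
The $\xi_t$ are unrestricted, so additive outliers of any size are included.

\begin{definition}[Predetermined contamination]
A contamination mechanism is predetermined if there is a filtration $(\mathcal F_t)$ to which $(\varepsilon_t)$ is adapted, such that $\varepsilon_t$ is independent of $\mathcal F_{t-1}$ and $\delta_t$ is $\mathcal F_{t-1}$-measurable. The class $\M_T(\alpha)$ consists of the predetermined mechanisms with $\sum_{t\le T}\delta_t\le\alpha T$. The class $\M_\infty(\alpha)$ consists of those with $\limsup_T T^{-1}\sum_{t\le T}\delta_t\le\alpha$ almost surely.
\end{definition}

The dates may depend on clean values hidden by earlier outliers. Such dependence arises whenever later contamination reacts to an earlier recorded value of the form $x_t+\zeta_t$.

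Let $H_T=\{1\le t\le T:\delta_t=0\}$. Put $\bar y_t=y_t$ for $t\in H_T$ and $\bar y_t=0$ otherwise, and let $\bar e_t(\psi)$ be the residual computed from $\bar y$ at a candidate parameter $\psi$. Then
\begin{equation}\label{eq:prop}
\bar e_t(\psi)=e_t(\psi)+\sum_{a\ge1}\pi_a(\psi)(x_{t-a}-\bar y_{t-a}),\qquad t\in H_T .
\end{equation}
The sizes of the outliers do not appear in \eqref{eq:prop}. Only the unobserved clean values propagate.

\section{Limits of Estimation under Residual Propagation}\label{sec:limits}

\subsection{A risk bound for patch removal}

The transformation of Yang and Sandberg (2026) is
\[
S^\kappa H_T=H_T\setminus\bigcup_{t:\,\delta_t=1}\{t+1,\dots,t+\kappa\}.
\]
For $\eta\in(0,1)$, we apply it to least squares with a patch that leaves at least $\eta T$ residuals:
\begin{equation}\label{eq:pilot}
\hat\varphi\in\arg\min_{\psi\in\V}\sum_{t\in S^\kappa H_T}|\bar e_t(\psi)|^2,
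\qquad \kappa=\lfloor(1-\eta)/\alpha\rfloor-1 .
\end{equation}

\begin{proposition}\label{prop:upper}
Let $\tau_\kappa(\varphi)=\sum_{a>\kappa}|\pi_a(\varphi)|$. For each $\eta$ there are $\alpha_0>0$ and $C$ such that
\[
\E|\hat\varphi-\varphi|\le C\{T^{-1/2}+\tau_\kappa(\varphi)\}
\]
for all $T$, all $0<\alpha\le\alpha_0$, all $\varphi\in\V$ and all mechanisms in $\M_T(\alpha)$.
\end{proposition}

For a finite autoregression, the second term is zero when $\alpha$ is small. Otherwise it is positive and does not decrease with $T$. We next show that no estimator can remove it.

\subsection{Failure of identification}

Let $\mathcal E(\alpha)$ be the set of $\varphi\in\V$ for which $\varphi$ and $\varphi_0$, each with some mechanism in $\M_\infty(\alpha)$, give the same law to $(y_t,\delta_t)_{t\ge1}$. Put $D(\alpha)=\sup\{|\varphi-\varphi_0|:\varphi\in\mathcal E(\alpha)\}$. The sharp constants require a single outlier to excite the slowest modes of the filter.

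\begin{assumption}[Full propagation]\label{as:full}
Every $\pi_a(\varphi_0)$ is nonsingular, and
\[
|\det\pi_a(\varphi_0)|^{1/a}\longrightarrow\rho_1\cdots\rho_d>0 .
\]
\end{assumption}

Section~\ref{sec:verify} shows that this holds at almost every parameter when $q\ge1$.

\begin{theorem}[Identification]\label{thm:id}
The following hold, with $o(1)$ referring to $\alpha\to0$.

(i) If $\rho_1=0$, then $D(\alpha)=0$ for all sufficiently small $\alpha$.

(ii) If $\rho_1>0$, then $D(\alpha)>0$ for every $\alpha>0$, and
\[
\rho_1^{(r+o(1))/\alpha}\le D(\alpha)\le\rho_1^{(1+o(1))/\alpha}.
\]

(iii) Under Assumption~\ref{as:full}, $D(\alpha)=\rho_1^{(1+o(1))/\alpha}$, and $\mathcal E(\alpha)$ contains a ball about $\varphi_0$ of radius $\rho_d^{(1+o(1))/\alpha}$.
\end{theorem}

By (ii), no estimator of a model with $q\geq1$ is consistent under all predetermined mechanisms of a given positive rate. This applies to the Kalman filter likelihood, to dummy variables for the outliers, and to any imputation scheme. By (iii), at almost every parameter no single coefficient is identified.

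\subsection{The minimax rate}

Let $\rho_*=\max_{\varphi\in\V}\rho_1(\varphi)$, which lies in $(0,1)$ when $q\ge1$. Define
\[
\mathcal R_T(\alpha)=\inf_{\tilde\varphi}\ \sup_{\varphi\in\V}\ \sup_{\M_T(\alpha)}\E|\tilde\varphi-\varphi|,
\]
where the infimum is over all estimators based on $(y_t,\delta_t)_{t\le T}$. The next result does not need Assumption~\ref{as:full}.

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $q\ge1$ and $0<R_-<\rho_*<R_+<1$. There is a constant $C$ such that, for all $T\geq1$ and all $\alpha\in(0,1)$,
\[
C^{-1}\bigl(T^{-1/2}+R_-^{1/\alpha}\bigr)\le\mathcal R_T(\alpha)\le C\bigl(T^{-1/2}+R_+^{1/\alpha}\bigr).
\]
For small $\alpha$, the upper bound is attained by \eqref{eq:pilot} with a sufficiently small $\eta$.
\end{theorem}

Letting $R_-$ and $R_+$ tend to $\rho_*$ gives the following consequence.

\begin{corollary}[Sharp threshold]
Let $q\ge1$ and $c_*=2\log(1/\rho_*)$. Then $\mathcal R_T(\alpha_T)\to0$ if and only if $\alpha_T\to0$. If $\alpha_T\log T\to c$, then $\mathcal R_T(\alpha_T)$ is of order $T^{-1/2}$ when $c<c_*$, and equals $T^{-c_*/(2c)+o(1)}$ when $c>c_*$.
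\end{corollary}

\subsection{The efficiency bound}

Different directions of the residual forget a hidden value at different speeds. Give $\mathbb R^d$ the inner product $v'\Sigma^{-1}w$. Call an index $j<d$ a \emph{gap} if $\rho_j>\rho_{j+1}$. At a gap, let $E_j$ be the real invariant subspace of $F_{\varphi_0}$ that belongs to the $j$ eigenvalues of largest modulus. Choose an orthonormal basis $v_1,\dots,v_d$ such that
\begin{equation}\label{eq:basis}
\varphi_0E_j\subseteq\operatorname{span}(v_1,\dots,v_j)\quad\text{at every gap }j .
\end{equation}
This is possible because the $E_j$ are nested and $\dim E_j=j$. Under Assumption~\ref{as:full}, the inclusions are equalities, by Lemma~\ref{lem:inverse}. With $Z_t=-\partial e_t(\varphi)/\partial\varphi'$, define
\begin{equation}\label{eq:W}
c_j=2\log(1/\rho_j),\qquad W_j=\Sigma^{-1}v_jv_j'\Sigma^{-1},\qquad J_j=\E_{\varphi_0}(Z_t'W_jZ_t).
\end{equation}
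The matrix $J=\sum_jJ_j$ is the clean Fisher information per observation. The term $J_j$ is the part carried by the scalar residual $v_j'\Sigma^{-1}e_t$. For $0\le c<c_1$, put
\begin{equation}\label{eq:Jc}
J(c)=\sum_{j=1}^d\Bigl(1-\frac c{c_j}\Bigr)J_j .
\end{equation}
Under Assumption~\ref{as:full}, this matrix is positive definite and does not depend on the choice of basis.

\begin{theorem}[Efficiency bound]\label{thm:eff}
Suppose that Assumption~\ref{as:full} holds and that $\alpha_T\log T\to c\in[0,c_1)$. For every vector $w$,
\begin{equation}\label{eq:lam}
\lim_{K\to\infty}\liminf_{T\to\infty}\ \inf_{\tilde\varphi}\sup_{|\varphi-\varphi_0|\le K/\sqrt T}\ \sup_{\M_T(\alpha_T)}
\E\bigl[K\wedge T\{w'(\tilde\varphi-\varphi)\}^2\bigr]\ \ge\ w'J(c)^{-1}w .
\end{equation}
\end{theorem}

Section~\ref{sec:feasible} shows that equality holds. There are about $cT/\log T$ outliers, so each of them costs $\log T/c_j$ observations in direction $j$. For the scalar model $x_t=\varepsilon_t+\theta\varepsilon_{t-1}$ with $0<|\theta|<1$, the smallest attainable asymptotic variance is
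\[
(1-\theta^2)\Bigl(1-\frac{c}{2\log(1/|\theta|)}\Bigr)^{-1}.
\]

\section{Verification of the assumptions}\label{sec:verify}

Only Assumption~\ref{as:full} goes beyond the standard conditions on the clean model.

\begin{proposition}\label{prop:generic}
(a) If $q=1$, Assumption~\ref{as:full} holds whenever $\Theta_1$ and $\pi_1,\dots,\pi_p$ are nonsingular.

(b) For any $d$, $p$ and $q\ge1$, it holds at Lebesgue almost every point of $\V$.
\end{proposition}

The exceptions include seasonal models such as $x_t=\varepsilon_t+\theta\varepsilon_{t-2}$, in which an outlier affects only every second residual. Theorem~\ref{thm:id}(ii) still applies to them.

Part (a) covers the VMA(1) and VARMA(1,1) simulation designs of Yang and Sandberg (2026), where $\rho_1=\rho_2=0.7$. For those designs $c_1\approx0.713$. Evaluated at $T=1000$, the asymptotic formulas give a cost of about ten observations per outlier and a critical contamination rate of about $10\%$.

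\section{A Feasible Efficient Form of Patch Removal}\label{sec:feasible}

The estimator is computed in three steps.

\begin{enumerate}
\item Compute $\hat\varphi$ from \eqref{eq:pilot}, and let $\hat\Sigma$ be the average of $\bar e_t(\hat\varphi)\bar e_t(\hat\varphi)'$ over the retained dates. Obtain $\hat v_j$, $\hat c_j$ and $\hat W_j$ from \eqref{eq:basis} and \eqref{eq:W} at $(\hat\varphi,\hat\Sigma)$.

\item For $j=1,\dots,d$, put
\begin{equation}\label{eq:kappa}
\hat\kappa_j=\bigl\lceil(\log T+\sqrt{\log T})/\hat c_j\bigr\rceil,
\end{equation}
and let $\hat I_j$ consist of the first $T-\lfloor\alpha T\rfloor(\hat\kappa_j+1)$ elements of $S^{\hat\kappa_j}H_T$.

\item With $\bar Z_t(\psi)=-\partial\bar e_t(\psi)/\partial\psi'$, take one Gauss--Newton step:
\begin{align}
\hat J&=\frac1T\sum_{j=1}^d\sum_{t\in\hat I_j}\bar Z_t(\hat\varphi)'\hat W_j\bar Z_t(\hat\varphi),\nonumber\\
\check\varphi&=\hat\varphi+\hat J^{-1}\frac1T\sum_{j=1}^d\sum_{t\in\hat I_j}\bar Z_t(\hat\varphi)'\hat W_j\bar e_t(\hat\varphi).\label{eq:onestep}
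\end{align}
\end{enumerate}

If any quantity is undefined, set $\check\varphi=\hat\varphi$. The size of $\hat I_j$ is based on the largest permitted number of outliers. This prevents a mechanism from choosing the effective sample size after seeing the score. Fixing the amount of information in advance is a device from sequential estimation (Lai and Siegmund, 1983).

\begin{theorem}[Attainment]\label{thm:attain}
Under the conditions of Theorem~\ref{thm:eff}, take $0<\eta<1-c/c_1$. For any true parameters $\varphi_T=\varphi_0+O(T^{-1/2})$ and any sequence of mechanisms in $\M_T(\alpha_T)$,
\[
\sqrt T(\check\varphi-\varphi_T)\overset d\longrightarrow N\bigl(0,J(c)^{-1}\bigr),\qquad \hat J\overset p\longrightarrow J(c).
\]
\end{theorem}

The loss in \eqref{eq:lam} is bounded and continuous, so the theorem has the following immediate consequence.

\begin{corollary}[Efficiency and inference]
Equality holds in \eqref{eq:lam}. Wald regions based on $\check\varphi$ and $\hat J$ have their nominal asymptotic coverage uniformly over $\M_T(\alpha_T)$. If $\alpha_T\log T\to0$, then $\check\varphi$ has the same limiting distribution as the maximum likelihood estimator based on clean data.
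\end{corollary}

Using the common length $\hat\kappa_1$ in all directions would give the information $(1-c/c_1)J$. For $c>0$, this is efficient when $\rho_1=\rho_d$, and in particular when $d=1$. Otherwise it discards usable information.

\section{Conclusion}\label{sec:conclusion}

With predetermined dates, the distinction between finite and infinite residual propagation is a distinction in identification. A finite autoregression remains identified at a small fixed contamination rate, and no other VARMA model does. The moving-average roots determine the minimax rate, the threshold for root-$T$ estimation and the efficiency bound. Patch removal, with suitable lengths, attains all three.

Several cases remain open. We have assumed Gaussian innovations and known orders. The upper bounds need known dates and a known bound on $\alpha$, although the lower bounds also apply when the dates are unknown. Innovative outliers in the sense of Yang and Sandberg (2026) are covered only for $p=0$, where they coincide with additive outliers. We have not determined the exact order of the risk at the threshold, or the efficiency bound on the null set where Assumption~\ref{as:full} fails.

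\section*{References}
\begingroup\small
Athreya, K.~B. and P.~Ney (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Transactions of the American Mathematical Society} 245, 493--501.

Aumann, R.~J. and M.~Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

Bhatia, K., P.~Jain, P.~Kamalaruban, and P.~Kar (2016). Efficient and consistent robust time series analysis. arXiv:1607.00146.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Bonhomme, S., K.~Dano, and B.~S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

Chen, C. and L.-M. Liu (1993). Joint estimation of model parameters and outlier effects in time series. \emph{Journal of the American Statistical Association} 88, 284--297.

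Dunsmuir, W. and P.~M. Robinson (1981). Parametric estimators for stationary time series with missing observations. \emph{Advances in Applied Probability} 13, 129--146.

Fox, A.~J. (1972). Outliers in time series. \emph{Journal of the Royal Statistical Society B} 34, 350--363.

Gill, R.~D. and B.~Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

G\'omez, V., A.~Maravall, and D.~Pe\~na (1999). Missing observations in ARIMA models: skipping approach versus additive outlier approach. \emph{Journal of Econometrics} 88, 341--363.

Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hannan, E.~J. (1969). The identification of vector mixed autoregressive-moving average systems. \emph{Biometrika} 56, 223--225.

Harvey, A.~C. and R.~G. Pierse (1984). Estimating missing observations in economic time series. \emph{Journal of the American Statistical Association} 79, 125--131.

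Jones, R.~H. (1980). Maximum likelihood fitting of ARMA models to time series with missing observations. \emph{Technometrics} 22, 389--395.

Lai, T.~L. and D.~Siegmund (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Annals of Statistics} 11, 478--485.

Ma, T., K.~A. Verchand, T.~B. Berrett, T.~Wang, and R.~J. Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Martin, R.~D. and V.~J. Yohai (1986). Influence functionals for time series. \emph{Annals of Statistics} 14, 781--818.

Muler, N., D.~Pe\~na, and V.~J. Yohai (2009). Robust estimation for ARMA models. \emph{Annals of Statistics} 37, 816--840.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 43, 309--318.

Rubin, D.~B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.

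Rudelson, M. and R.~Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability} 18(82), 1--9.

Ruwanpathirana, A.~K. and H.~Tyagi (2026). RobustLDS: learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.

Yang, Y. and R.~Sandberg (2026). Subsample-based estimation under dynamic contamination. arXiv:2604.17676.
\par\endgroup

\appendix
\section{Proofs}

Let $\V^+$ be a compact neighbourhood of $\V$ on which the model is causal and invertible. By Cauchy's estimate, there is $R<1$ such that $F_\psi^a$, $\pi_a(\psi)$ and the first three derivatives of $\pi_a(\psi)$ are $O(R^a)$ uniformly on $\V^+$. The variables
\[
Y_t=\sum_{i\ge0}R^{i/2}(1+|x_{t-i}|)
\]
have bounded moments of every order. Up to a constant, they dominate $e_t(\psi)$, $\bar e_t(\psi)$ and their first three derivatives. Constants $C$ may change from line to line. Projections in $\mathbb R^d$ are orthogonal for the inner product $v'\Sigma^{-1}w$.

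We use two consequences of Assumption~\ref{as:space}. First, when $\varphi$ is the true parameter, $\theta_\psi(L)\{e_t(\psi)-\varepsilon_t\}=(\varphi-\psi)s_t$. Since $e_t(\psi)-\varepsilon_t$ is independent of $\varepsilon_t$,
\begin{equation}\label{eq:growth}
\E|e_t(\psi)|^2-\E|\varepsilon_t|^2=\E|e_t(\psi)-\varepsilon_t|^2\ge C^{-1}|\psi-\varphi|^2,\qquad \varphi\in\V,\ \psi\in\V^+ .
\end{equation}
In particular, $J$ is positive definite. Second, $\operatorname{Var}(s_t)=\sum_iA_\varphi^iB\Sigma B'(A_\varphi^i)'$ is nonsingular, so $[B,A_\varphi B,\dots,A_\varphi^{r-1}B]$ has rank $r$. Because $F_\varphi=A_\varphi-B\varphi$, the matrix
\[
\Gamma_\varphi=[B,F_\varphi B,\dots,F_\varphi^{r-1}B]
\]
has the same column space, and hence also rank $r$.

To \emph{truncate} a mechanism at rate $\alpha$ is to stop contaminating once $\lfloor\alpha T\rfloor$ outliers have occurred. The result belongs to $\M_T(\alpha)$.

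Let $\mathcal I_m$ be the family of subsets of $\{1,\dots,T\}$ that are unions of at most $m$ intervals, and put
\[
\Lambda_m=\sum_{i,j\ge0}R^{i+j}\max_{I\in\mathcal I_m}\Bigl|\frac1T\sum_{t\in I}(x_{t-i}x_{t-j}'-\E x_{t-i}x_{t-j}')\Bigr| .
\]

\begin{lemma}\label{lem:lln}
The following hold uniformly in $\varphi\in\V$.

(a) For $1\le m\le T$, $\Lambda_m\le C(m/T)^{1/4}+X$, where $X\geq0$ and $\E X\le CT^{-1/2}$.

(b) For each $\epsilon>0$ there are $\alpha_\epsilon>0$ and $C_\epsilon$ with the following property. Let $\alpha\le\alpha_\epsilon$ and $m=\lfloor\alpha T\rfloor+1$. With probability at least $1-C_\epsilon T^{-1/2}$,
\[
\Bigl|\frac1T\sum_{t\in I}\{f(L)\bar y_t\}\{h(L)\bar y_t\}-\frac{|I|}T\,\E\bigl[\{f(L)x_t\}\{h(L)x_t\}\bigr]\Bigr|\le\epsilon
\]
for all patterns with at most $\alpha T$ outliers, all $I\in\mathcal I_m$, and all one-sided row-vector filters with $|f_i|,|h_i|\le R^i$. The same holds with $x$ in place of $\bar y$ in either factor.
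\end{lemma}

\begin{proof}
The spectral density of $x$ is bounded. For fixed $i$, $j$ and $I$, each entry of $\sum_{t\in I}x_{t-i}x_{t-j}'$ is therefore a quadratic form in a standard Gaussian vector, with rank at most $2T$ and operator norm at most $C$. By the Hanson--Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $C(\sqrt{Tv}+v)$ with probability at most $2e^{-v}$. Also,
\[
\log|\mathcal I_m|\le\log\sum_{i\le2m}\binom Ti\le C\sqrt{mT}.
\]
Take a union bound with $v=\log|\mathcal I_m|+v'$, integrate over $v'$, and sum over $i$ and $j$. This proves (a).

With $x$ in both factors, the difference in (b) is at most $\Lambda_m$. The set of contaminated dates belongs to $\mathcal I_m$, so Young's convolution inequality gives
\[
\frac1T\sum_{t=1}^T|f(L)(x_t-\bar y_t)|^2\le C(\alpha+\Lambda_m)+CY_0^2/T .
\]
Moreover, $T^{-1}\sum_{t=1}^T|f(L)x_t|^2\le C+\Lambda_m$. Part (b) follows from the Cauchy--Schwarz inequality, part (a) and Markov's inequality. Small values of $T$ are absorbed into $C_\epsilon$.
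\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The set $I=S^\kappa H_T$ belongs to $\mathcal I_{\lfloor\alpha T\rfloor+1}$ and has at least $T-\alpha T(\kappa+1)\ge\eta T$ elements. Put $Q(\psi)=|I|^{-1}\sum_{t\in I}|\bar e_t(\psi)|^2$. On the event in Lemma~\ref{lem:lln}(b), $Q$ and its first two derivatives are within $C\epsilon/\eta$ of those of $\E|e_t(\psi)|^2$, uniformly on $\V^+$.

By \eqref{eq:growth}, the Hessian of the latter function is uniformly positive definite on a ball of fixed radius about $\varphi$. For a small fixed $\epsilon$, the same is true of $Q$, and \eqref{eq:growth} places $\hat\varphi$ in that ball. Since $Q(\hat\varphi)\le Q(\varphi)$, Taylor's formula gives $|\hat\varphi-\varphi|\le C|\nabla Q(\varphi)|$. The complementary event contributes $O(T^{-1/2})$ to the risk, because $\V$ is bounded.

By \eqref{eq:prop},
\[
|\nabla Q(\varphi)|\le\frac2{\eta T}\Bigl|\sum_{t\in I}\bar Z_t(\varphi)'\varepsilon_t\Bigr|
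+\frac C{\eta T}\sum_{t=1}^TY_t\sum_{a\ge\min(\kappa+1,t)}|\pi_a(\varphi)|\,|x_{t-a}| .
\]
Both $\one\{t\in I\}$ and $\bar Z_t(\varphi)$ are $\mathcal F_{t-1}$-measurable. The first sum is thus a martingale with second moment $O(T)$. The second term has mean at most $C\{\tau_\kappa(\varphi)+1/T\}$.
\end{proof}

The lower bounds need two further lemmas. For a block length $b$, put $\Pi_a(\varphi)=[\pi_a(\varphi),\dots,\pi_{a+b-1}(\varphi)]$. This is the weight in the predictor of $b$ consecutive hidden values, the last of which occurred $a$ periods earlier.

\begin{lemma}\label{lem:inverse}
All matrices are evaluated at $\varphi_0$.

(a) Let $E$ be a real invariant subspace of $F$ on which all eigenvalues have modulus at least $\rho>0$, and let $P$ be the projection onto $\varphi_0E$. If $b=r$, there are matrices $L_a$ with $\Pi_aL_a=P$ and $|L_a|\le\rho^{-a}e^{o(a)}$. Under Assumption~\ref{as:full}, the same is true for $b=1$.

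(b) Under Assumption~\ref{as:full}, $|\pi_a^{-1}|\le\rho_d^{-a}e^{o(a)}$, and $\dim\varphi_0E_j=j$ at every gap $j$.
\end{lemma}

\begin{proof}
(a) Choose a linear map $G:\mathbb R^d\to E$ with $\varphi_0G=P$, and put $G_a=(F|_E)^{1-a}G$. Then $\varphi_0F^{a-1}G_a=P$, and $|G_a|\le\rho^{-a}e^{o(a)}$ by the spectral radius formula. If $b=r$, then $\Pi_a=\varphi_0F^{a-1}\Gamma$, and we take $L_a=\Gamma'(\Gamma\Gamma')^{-1}G_a$.

If $b=1$, take $L_a=\pi_a^{-1}\varphi_0F^{a-1}G_a$. The spectral radius formula for exterior powers gives
\begin{equation}\label{eq:wedge}
|{\wedge^i}F^a|=(\rho_1\cdots\rho_i)^ae^{o(a)},\qquad i\le d .
\end{equation}
By Cramer's rule, each entry of $\pi_a^{-1}\varphi_0F^{a-1}$ equals $\det(\varphi_0F^{a-1}\tilde B)/\det\pi_a$, where $\tilde B$ is $B$ with one column replaced by a coordinate vector. The numerator is at most $C|{\wedge^d}F^{a-1}|$ in modulus. By Assumption~\ref{as:full}, the entry is at most $e^{o(a)}$.

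(b) By \eqref{eq:wedge}, the $i$th singular value of $F^a$ is $\rho_i^ae^{o(a)}$ for $i\le d$. That of $\pi_a$ is therefore at most $\rho_i^ae^{o(a)}$. Assumption~\ref{as:full} fixes the product of these $d$ singular values, so each equals $\rho_i^ae^{o(a)}$. This gives the bound on $\pi_a^{-1}$. If $\dim\varphi_0E_j<j$ at a gap, the spectral decomposition of $F$ expresses $\pi_a$ as a matrix of rank less than $j$ plus a matrix of norm at most $\rho_{j+1}^ae^{o(a)}$. This contradicts the size of the $j$th singular value.
\end{proof}

In the next lemma, $n_0$ and $C$ do not depend on $n$, $P_a$, $L_a$, $\varphi$ or $T$.

\begin{lemma}\label{lem:mask}
Let $b\in\{1,r\}$ and $n\ge n_0$. For $a=1,\dots,n$, let $P_a$ be a projection and let $\Pi_a(\varphi_0)L_a=P_a$. Put
\[
\Delta=n^{-7}\big/\bigl(1+\max_{a\le n}|L_a|\bigr).
\]
For each $\varphi$ with $|\varphi-\varphi_0|\le\Delta$, there are a predetermined mechanism and a record of observations, containing the data, with the following properties.

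(i) The first date is contaminated, and no clean run is longer than $n$. Moreover, $\sum_{t\le T}\delta_t\le bT/n+CN_T$, where $\E N_T\le C(1+T/n^2)$ and $\limsup_TN_T/T\le C/n^2$ almost surely.

(ii) If $(I-P_a)\{\pi_i(\varphi)-\pi_i(\varphi_0)\}=0$ for all $a\le n$ and $i\geq1$, the infinite record has the same law under $\varphi$ as under $\varphi_0$.

(iii) Let $a_t$ be the time since the last outlier. The record up to date $T$ has a density that is continuously differentiable in $\varphi$. Its score has mean zero, and its Fisher information is at most
\[
\E_\varphi\sum_{t\in H_T}Z_t'(I-P_{a_t})'\Sigma^{-1}(I-P_{a_t})Z_t+o(T)
\]
in the positive semidefinite order, uniformly in $\varphi$ as $n,T\to\infty$.
\end{lemma}

\begin{proof}
Take $\xi_t=0$. The record consists of the data and of announcements made by the mechanism. Announcements between dates $t-1$ and $t$ use $\varphi$, the clean past and fresh independent random variables, which we include in $\mathcal F_{t-1}$. Each $\delta_t$ will be a function of the earlier record that does not involve $\varphi$. The dates are therefore predetermined. Conditional laws below are taken under $\varphi$, given the current record.

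Suppose that a hidden vector $u$ has conditional density $\mu\ge\beta\nu$, where $\nu$ is a probability density and $\beta<1$. To \emph{split} with target $\nu$ and probability $\beta$, draw a uniform variable $U$ and announce success if $U\le\beta\nu(u)/\mu(u)$, and failure otherwise. Success has conditional probability $\beta$. After success, $u$ has conditional density $\nu$. After failure, its conditional density is at most $\mu/(1-\beta)$.

The mechanism begins with a reset and then runs cycles. Whenever a cycle is aborted, a new reset begins.

\emph{Step 1: resets.} A reset starts from a bound $\bar s\ge1$ on the conditional mean of the norm of the current state. The bound is a function of the record and is valid for all $\varphi$. For the first reset it is a constant.

Fix $n_1\ge r$ such that $|A_\varphi^{n_1}|\le1/4$ near $\varphi_0$. Over $n_1$ dates, the state moves from $s$ to $A_\varphi^{n_1}s+\zeta$. Here $\zeta$ is an independent Gaussian vector with uniformly nonsingular covariance, and $\E|\zeta|\le C_0$ for a constant $C_0\ge1$. Contaminate $n_1\lceil\log_4\bar s\rceil$ dates. The conditional mean of $|s|$ is then at most $4C_0$.

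Now make a trial, which starts by contaminating $n_1$ further dates. The conditional mean falls to at most $2C_0$. The state before the trial had norm at most $8C_0$ with conditional probability at least $1/2$. Hence the conditional density of the new state is bounded below by a positive constant on any fixed ball. Let $\omega=(\omega_1',\dots,\omega_r')'$ be uniform on the unit ball of $\mathbb R^{dr}$. Since $\Gamma_\varphi$ has rank $r$, the vector $\Gamma_\varphi\omega$ has uniformly bounded density and support. We can therefore split the state with this density as target and with a constant probability $\beta_0\in(0,1/2]$.

After failure, the conditional mean is at most $4C_0$, and the trial is repeated. After success, draw $\omega$ from its conditional law given $\Gamma_\varphi\omega=s$, and announce it. The announced vector is uniform on the unit ball for every $\varphi$. This ends the reset.

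Let $t^*$ be the last date of the reset. Define a surrogate path by $x^*_{t^*+1-i}=\omega_i$ for $1\le i\le r$, by zero at earlier dates, and by $x_t^*=x_t$ for $t>t^*$. By \eqref{eq:state},
\begin{equation}\label{eq:surrogate}
s_t=\sum_{i\ge1}F_\varphi^{i-1}Bx^*_{t-i},\qquad x_t=\sum_{i\ge1}\pi_i(\varphi)x^*_{t-i}+\varepsilon_t,\qquad t>t^* .
\end{equation}

\emph{Step 2: cycles.} At the start of a cycle, all past values of $x^*$ are known from the record and have norm at most $n$. Contaminate $b$ dates, the last of which is $t_0$, and put $u=(x_{t_0}',\dots,x_{t_0-b+1}')'$.

Let $m_a^\varphi(u)$ be the predictor of $x_{t_0+a}$ in \eqref{eq:surrogate}, regarded as a function of $u$. It is affine with slope $\Pi_a(\varphi)$. Let $f_a^\varphi(u)$ be the joint density of $(u,x_{t_0+1},\dots,x_{t_0+a-1})$ given the record at the start of the cycle, again regarded as a function of $u$. With $g$ denoting the $N(0,\Sigma)$ density, it is a product of $b+a-1$ factors $g(x_t-\sum_i\pi_i(\varphi)x_{t-i}^*)$. A superscript $0$ refers to $\varphi_0$. Define
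\[
\Psi_a^\varphi(u)=u+L_a\{m_a^\varphi(u)-m_a^0(u)\}\quad(a\le n),\qquad \Psi_{n+1}^\varphi(u)=u .
\]
Since $\Pi_a(\varphi_0)L_a=P_a$,
\begin{equation}\label{eq:key}
m_a^\varphi(u)=m_a^0(\Psi_a^\varphi(u))+(I-P_a)\{m_a^\varphi(u)-m_a^0(u)\}.
\end{equation}
As long as the recorded values have norm at most $n$,
\begin{equation}\label{eq:near}
|m_a^\varphi(u)-m_a^0(u)|+|\Psi_a^\varphi(u)-u|\le Cn^{-7}(n+|u|),\qquad |\nabla\Psi_a^\varphi-I|\le Cn^{-7}.
\end{equation}
Thus $\Psi_a^\varphi$ is an affine bijection. For $a=1,\dots,n+1$, put
\[
M_a=\int_{|z|\le2n+1-a}f_a^0(z)\,dz,\qquad \nu_a(z)=f_a^0(z)\one\{|z|\le2n+1-a\}/M_a .
\]
Let $\nu_a^\varphi$ be the density of $u$ when $\Psi_a^\varphi(u)$ has density $\nu_a$. Finally, put $\gamma=n^{-3}$, $M_1'=1$, and
\[
M_a'=\int_{|z|\le2n+2-a}f_a^0(z)\,dz\quad(a\ge2),\qquad \beta_a=e^{-2\gamma}M_a/M_a'\le e^{-2\gamma}.
\]
Neither $\nu_a$ nor $\beta_a$ depends on $\varphi$.

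For $a=1,\dots,n+1$ in turn, split $u$ with target $\nu_a^\varphi$ and probability $\beta_a$. After a success with $a\le n$, leave date $t_0+a$ clean. After a success with $a=n+1$, announce $u$ and start a new cycle. The announced $u$ has density $\nu_{n+1}$, so $|u|\le n$ as required. Abort the cycle if a split fails or if a clean observation has norm greater than $n$.

By \eqref{eq:key}, the clean observation at date $t=t_0+a$ has conditional density
\begin{equation}\label{eq:pred}
\ell_t^\varphi(x)=\int g\bigl(x-m_a^0(z)-D_t^\varphi(z)\bigr)\nu_a(z)\,dz,\qquad
D_t^\varphi=(I-P_a)(m_a^\varphi-m_a^0)\circ(\Psi_a^\varphi)^{-1}.
\end{equation}

\emph{Step 3: the splits are possible.} Let $\Omega_a=\{u:|\Psi_a^\varphi(u)|\le2n+1-a\}$ and $\Omega_0=\mathbb R^{bd}$. Successive radii differ by one, so \eqref{eq:near} gives, for large $n_0$,
\[
\{|u|\le3n\}\supset\Omega_1\supset\dots\supset\Omega_{n+1}=\{|u|\le n\}.
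\]
For $|u|\le3n$, corresponding Gaussian factors of $f_a^0(\Psi_a^\varphi(u))$ and $f_a^\varphi(u)$ have arguments of size $O(n)$ that differ by $O(n^{-6})$. There are $O(n)$ factors, so the logarithms of the two products differ by $O(n^{-4})$. The Jacobian of $\Psi_a^\varphi$ is $1+O(n^{-7})$. Writing $e^{\pm v}$ for a factor in $[e^{-v},e^v]$, we obtain
\begin{equation}\label{eq:target}
\nu_a^\varphi=e^{\pm\gamma/2}f_a^\varphi\,\one_{\Omega_a}/M_a .
\end{equation}
Let $\mu_a^\varphi$ be the conditional density of $u$ just before split $a$. We claim that
\begin{equation}\label{eq:posterior}
\mu_a^\varphi=e^{\pm\gamma}f_a^\varphi\,\one_{\Omega_{a-1}}/M_a' .
\end{equation}
This holds for $a=1$, since $\mu_1^\varphi=f_1^\varphi$. Suppose that split $a$ has succeeded and that the next observation $x$ satisfies $|x|\le n$. Bayes' formula gives
\[
\mu_{a+1}^\varphi(u)=\nu_a^\varphi(u)\,g(x-m_a^\varphi(u))/\ell_t^\varphi(x).
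\]
By \eqref{eq:target}, the numerator is $e^{\pm\gamma/2}f_{a+1}^\varphi\one_{\Omega_a}/M_a$. Since $D_t^\varphi=O(n^{-6})$ on the support of $\nu_a$, \eqref{eq:pred} shows that the denominator is $e^{\pm\gamma/2}M_{a+1}'/M_a$. This proves the claim.

By \eqref{eq:target} and \eqref{eq:posterior}, $\nu_a^\varphi$ vanishes outside $\Omega_a$, and
\begin{equation}\label{eq:accept}
e^{-4\gamma}\le\beta_a\nu_a^\varphi/\mu_a^\varphi\le1\quad\text{on }\Omega_a .
\end{equation}
Each split is therefore possible.

It remains to supply the bound $\bar s$ after an abort. If the first split fails, the conditional mean of $|u|$ is at most $Cn/(1-e^{-2\gamma})\le Cn^4$. After any later abort, $|u|\le3n$. By \eqref{eq:surrogate}, we may take $\bar s=C(n^4+|x|)$, where $x$ is the observation that caused the abort, or zero if a split failed.

\emph{Step 4: counting outliers.} At most one split within a cycle follows any date $t$. Let $U_t$ be the uniform variable reserved for it, and let $\chi_t$ be the indicator that $U_t>e^{-4\gamma}$ or $|x_t|>n/\sqrt b$. By \eqref{eq:accept}, every aborted cycle contains a date with $\chi_t=1$. This date can be chosen so that the ensuing reset lasts at most $C\log(n+|x_t|)$ dates, plus $n_1$ dates per trial.

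Let $N_T$ be the number of dates up to $T$ spent in resets. At most $1+\sum_{t\le T}\chi_t$ resets begin by date $T$. The number of trials in a reset is geometric with mean $1/\beta_0$, independently of the record at its start. The sequence $(x_t,U_t)$ is stationary and ergodic, and Gaussian tails give
\[
\E\{\chi_t\log(n+|x_t|)\}\le Cn^{-3}\log n .
\]
Summing conditional means over the resets gives the bound on $\E N_T$. The ergodic theorem and the strong law for the numbers of trials give the almost sure bound. Finally, at most $T/n+N_T+1$ cycles begin by date $T$, each has $b$ outliers, and $N_T\ge1$. This proves (i).

\emph{Step 5: the likelihood.} The conditional laws of all announcements are free of $\varphi$. The density of the record relative to its law under $\varphi_0$ is thus $\prod_{t\in H_T}\ell_t^\varphi(x_t)/\ell_t^0(x_t)$. Under the condition in (ii), $D_t^\varphi=0$, so this density is one for every $T$. This proves (ii).

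For (iii), let $Z_t^*$ be $Z_t$ computed from $x^*$ with that path held fixed. At clean dates, $|Z_t^*|\le Cn$. Differentiating $\Psi_a^\varphi(u)=z$ at fixed $z$ gives $\partial u/\partial\varphi'=-(\nabla\Psi_a^\varphi)^{-1}L_aZ_t^*$. Hence
\[
\dot D_t:=\frac{\partial D_t^\varphi(z)}{\partial\varphi'}
=(I-P_a)\Bigl[Z_t^*+\{\Pi_a(\varphi)-\Pi_a(\varphi_0)\}\frac{\partial u}{\partial\varphi'}\Bigr]
=(I-P_a)Z_t^*+O(n^{-6}).
\]
This derivative is bounded and $\nu_a$ has compact support, so \eqref{eq:pred} may be differentiated under the integral. The score of $\ell_t^\varphi$ is the conditional mean of $\dot D_t'\Sigma^{-1}\varepsilon_t$ given the earlier record and $x_t$. These scores are martingale differences. By Jensen's inequality, the information is at most $\E\sum_{t\in H_T}\dot D_t'\Sigma^{-1}\dot D_t$.

With $t^*$ denoting the last reset date before $t$, we have $|Z_t^*-Z_t|\le CR^{(t-t^*)/2}Y_t$. The Cauchy--Schwarz inequality gives
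\[
\E\sum_{t\in H_T}|Z_t^*-Z_t|^2\le C(T\,\E N_T)^{1/2}=o(T).
\]
We may therefore replace $\dot D_t$ by $(I-P_{a_t})Z_t$ at a cost of $o(T)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{Upper bounds.} Fix $\eta$, let $\alpha$ be small, and let $\varphi\in\mathcal E(\alpha)$. Truncate the two mechanisms at rate $\alpha'=(1+\eta)\alpha$. This changes the first $T$ observations with probability tending to zero. Apply Proposition~\ref{prop:upper} at rate $\alpha'$ under both parameters, use the triangle inequality, and let $T\to\infty$. With $\kappa=\lfloor(1-\eta)/\alpha'\rfloor-1$, we obtain
\[
|\varphi-\varphi_0|\le C\{\tau_\kappa(\varphi)+\tau_\kappa(\varphi_0)\}\le C\tau_\kappa(\varphi_0)+CR^\kappa|\varphi-\varphi_0| .
\]
The second inequality uses $|\pi_a(\varphi)-\pi_a(\varphi_0)|\le CR^a|\varphi-\varphi_0|$. For small $\alpha$, it follows that $D(\alpha)\le C\tau_\kappa(\varphi_0)$. If $\rho_1=0$, then $F_{\varphi_0}$ is nilpotent, which proves (i). Otherwise $\tau_\kappa(\varphi_0)\le\rho_1^\kappa e^{o(\kappa)}$. Since $\eta$ is arbitrary, the upper bounds in (ii) and (iii) follow.

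\emph{Lower bounds.} Choose $\lambda$ with $|\lambda|=\rho_1$ and $v\in\mathbb C^d$ with $\theta_0(1/\lambda)v=0$ and $\operatorname{Re}v\ne0$. Let $f$ be the state vector with zero $x$-blocks and $\varepsilon$-blocks $\lambda^{-1}v,\dots,\lambda^{-q}v$. Then $\varphi_0f=-v$ and $F_{\varphi_0}f=\lambda f$. The real span $E$ of $\operatorname{Re}f$ and $\operatorname{Im}f$ is invariant, and $V=\varphi_0E$ is spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$.

Put $h(z)=\sum_{i\ge1}\operatorname{Re}(\lambda^{i-1}v)z^i$, whose coefficients lie in $V$. The product $\theta_0(z)h(z)$ is the coefficientwise real part of $z\theta_0(z)v/(1-\lambda z)$. It is therefore a non-zero polynomial of degree at most $q$ without a constant term. For a unit vector $\iota\in\mathbb R^d$, the polynomials
\[
\phi=\phi_0,\qquad \theta(z)=\theta_0(z)\{I+\vartheta h(z)\iota'\},\qquad \vartheta\in\mathbb R,
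\]
define a line through $\varphi_0$. On this line,
\[
\theta^{-1}\phi-\theta_0^{-1}\phi_0=-\frac{\vartheta\,h\,\iota'\theta_0^{-1}\phi_0}{1+\vartheta\iota'h},
\]
so every $\pi_i(\varphi)-\pi_i(\varphi_0)$ has range in $V$.

Let each $P_a$ be the projection onto $V$, and take $L_a$ from Lemma~\ref{lem:inverse}(a). We use $b=r$ in general and $b=1$ under Assumption~\ref{as:full}. Then $\Delta\ge\rho_1^ne^{-o(n)}$. By Lemma~\ref{lem:mask}(ii), the points of the line within distance $\Delta$ of $\varphi_0$ all give the data the same law. By Lemma~\ref{lem:mask}(i), the mechanisms belong to $\M_\infty(\alpha)$ if $b/n+C/n^2\le\alpha$. Such an $n\ge n_0$ exists for every $\alpha>0$, and it can be taken as $b/\alpha+O(1)$. This proves the lower bounds on $D(\alpha)$.

For the ball in (iii), take $b=1$, $P_a=I$ and $L_a=\pi_a(\varphi_0)^{-1}$. Lemma~\ref{lem:mask}(ii) then applies to every $\varphi$ within distance $\Delta$, and $\Delta\ge\rho_d^ne^{-o(n)}$ by Lemma~\ref{lem:inverse}(b).
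\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The risk is bounded and non-decreasing in $\alpha$, so it suffices to treat small $\alpha$. Choose $R_1>\rho_*$ and $\eta$ with $R_1^{1-\eta}\le R_+$. Cauchy's estimate gives $\sup_\V\tau_\kappa\le CR_1^\kappa$, and Proposition~\ref{prop:upper} gives the upper bound.

For clean data, the covariance matrices have eigenvalues bounded away from zero and are Lipschitz in $\varphi$ in operator norm, uniformly in $T$. The Kullback--Leibler divergence between two parameters is thus at most $CT|\varphi-\psi|^2$. The usual two-point argument gives $\mathcal R_T(\alpha)\ge C^{-1}T^{-1/2}$. This is sufficient when $T<\alpha^{-2}$, since $\alpha\geq R_-^{1/\alpha}$ for small $\alpha$.

Let $T\ge\alpha^{-2}$. By Proposition~\ref{prop:generic}(b) and continuity of $\rho_1(\cdot)$, there is an interior point $\varphi_0$ that satisfies Assumption~\ref{as:full} and has $\rho_1>R_-$. Choose $\eta$ with $\rho_1^{1+\eta}>R_-$. Use the construction in the preceding proof with $b=1$ and $n=\lceil(1+\eta)/\alpha\rceil$. For small $\alpha$, it gives two parameters at distance $\Delta\ge R_-^{1/\alpha}$ under which the data have the same law. Lemma~\ref{lem:mask}(i) and Markov's inequality give
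\begin{equation}\label{eq:budget}
\Pr\Bigl(\sum_{t\le T}\delta_t>\alpha T\Bigr)\le C_\eta\Bigl(\frac1{\alpha T}+\alpha\Bigr).
\end{equation}
This is at most $1/2$ for small $\alpha$. After truncation, the two laws therefore share a common part of mass at least $1/2$. By the triangle inequality, every estimator has risk at least $\Delta/4$ under one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
For $c=0$, take no outliers. The statement is then the classical local minimax bound for a Gaussian VARMA model. Let $c>0$ and $w\neq0$. Fix $\eta\in(0,1)$, and put $b=1$ and
\[
n=\Bigl\lceil\frac{1+\eta}{\alpha_T}\Bigr\rceil,\qquad
k_j=\Bigl\lfloor\frac{(1-\eta)\log T}{c_j}\Bigr\rfloor,\qquad
P_a=\sum_{j:\,k_j\ge a}v_jv_j'\Sigma^{-1}.
\]
Take $L_a=\pi_a(\varphi_0)^{-1}P_a$. If $P_a\ne0$, the largest $j$ with $k_j\ge a$ is either a gap or $d$, and $P_a$ projects onto $\varphi_0E_j$ or $\mathbb R^d$, respectively. Lemma~\ref{lem:inverse} gives
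\[
|L_a|\le\rho_j^{-a}e^{o(a)}\le T^{(1-\eta)/2+o(1)}
\]
uniformly in $a\le n$. Since $n=O(\log T)$, we have $\sqrt T\Delta\to\infty$. Lemma~\ref{lem:mask} thus applies to every root-$T$ neighbourhood of $\varphi_0$ for large $T$.

The sum in Lemma~\ref{lem:mask}(iii) equals $\sum_j\sum_{t\in I_j}Z_t'W_jZ_t$, where $I_j=\{t\in H_T:a_t>k_j\}$. The set $I_j$ is a union of at most $T/k_j=o(T)$ intervals. A clean run of length $l\le n$ contributes $(l-k_j)_+\le l(1-k_j/n)$ dates to it, so $|I_j|\le T(1-k_j/n)$. Also, $k_j/n\to c^{(\eta)}/c_j<1$, where $c^{(\eta)}=c(1-\eta)/(1+\eta)$. By Lemma~\ref{lem:lln}(a), the information in the record is at most $TJ(c^{(\eta)})+o(T)$, uniformly on root-$T$ neighbourhoods.

Put $h=J(c)^{-1}w$, and consider $\varphi=\varphi_0+\vartheta h/\sqrt T$ with $|\vartheta|\le K_0$. Given an estimator $\tilde\varphi$, let $\tilde\vartheta$ be the point of $[-K_0,K_0]$ nearest to $\sqrt T\,w'(\tilde\varphi-\varphi_0)/(w'h)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the reciprocal of the sum of the average Fisher information and the information in the prior. The squared-cosine prior on $[-K_0,K_0]$ has information less than $10/K_0^2$. Hence
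\[
\sup_{|\vartheta|\le K_0}\E(\tilde\vartheta-\vartheta)^2\ge\bigl\{h'J(c^{(\eta)})h+10/K_0^2+o(1)\bigr\}^{-1}.
\]
This loss is bounded. By \eqref{eq:budget}, truncating the mechanisms at rate $\alpha_T$ changes its mean by $o(1)$.

If $K\ge\max\{K_0|h|,4K_0^2(w'h)^2\}$, the submodel lies in the neighbourhood in \eqref{eq:lam}, and the loss there is at least $(w'h)^2(\tilde\vartheta-\vartheta)^2$. Letting $K_0\to\infty$ and $\eta\to0$ gives the lower bound $(w'h)^2/\{h'J(c)h\}=w'J(c)^{-1}w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
(a) For $a>\max(p,1)$, we have $\pi_a=-\Theta_1\pi_{a-1}$. If $p=0$, then $\pi_1=\Theta_1$. Since $|\det\Theta_1|=\rho_1\cdots\rho_d$, the claim follows.

(b) Each $\det\pi_a$ is a polynomial in $\varphi$. It is non-zero at $\phi=I$, $\theta(z)=(1+z/2)I$. Hence all $\pi_a$ are nonsingular almost everywhere.

Let $\lambda_1,\dots,\lambda_{dq}$ be the roots of $\det\{\lambda^q\theta(1/\lambda)\}$, ordered by decreasing modulus. When they are distinct and non-zero, let $g_i$ and $w_i'$ be right and left null vectors of $\theta(1/\lambda_i)$. Consider two properties, each of which includes that the roots are distinct and non-zero. The first is that any $d$ of the $g_i$ are linearly independent. The second is that any $d$ of the rows $w_i'\phi(1/\lambda_i)$ are linearly independent.

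Both properties occur. Choose distinct $\lambda_i\in(0,1)$, and put $g_i=(1,\lambda_i^q,\dots,\lambda_i^{(d-1)q})'$. The equations $\lambda_i^q\theta(1/\lambda_i)g_i=0$ form a Vandermonde system for $\Theta_1,\dots,\Theta_q$, and its solution has the first property. Transposing $\theta$ and taking $\phi=I$ gives the second. Over the complex parameters, each property defines an open set, which is constructible by Chevalley's theorem. The complement of a constructible set with non-empty interior lies in a proper algebraic set. Both properties therefore hold at almost every real parameter.

At such a parameter, partial fractions give $\pi_a=\sum_i\gamma_i\lambda_i^ag_iw_i'\phi(1/\lambda_i)$ for large $a$, with non-zero scalars $\gamma_i$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
\det\pi_a=\sum_{|S|=d}\gamma_S\prod_{i\in S}\lambda_i^a,\qquad \gamma_S\ne0 .
\end{equation}
The map from $\varphi$ to the $dq$ coefficients of the monic polynomial with roots $\lambda_i$ is polynomial, and the example shows that its image has interior. By Sard's theorem, its derivative is onto somewhere, and hence almost everywhere. Near almost every parameter, the real roots and the moduli and arguments of the conjugate pairs thus form part of a smooth coordinate system. In particular, almost everywhere only conjugate roots have equal moduli.

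If $q=1$ or $\rho_d>\rho_{d+1}$, one term dominates \eqref{eq:cb}, and the limit in Assumption~\ref{as:full} follows. Otherwise $\lambda_{d+1}=\bar\lambda_d$, and two conjugate terms dominate. With $S=\{1,\dots,d\}$,
\[
|\det\pi_a|=(\rho_1\cdots\rho_d)^a\bigl|2|\gamma_S|\cos(a\omega+\beta)+O(e^{-\epsilon a})\bigr|
\]
for some $\epsilon>0$. Here $\omega=\arg\lambda_d$ is a local coordinate and $\beta=\arg\gamma_S$ is smooth. On a small coordinate box, the derivative of $a\omega+\beta$ with respect to $\omega$ lies in $[a/2,2a]$ for large $a$. The set where $|\cos(a\omega+\beta)|<a^{-2}$ then has measure $O(a^{-2})$. By the Borel--Cantelli lemma, almost every parameter belongs to only finitely many of these sets, and the limit follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Write $\varphi=\varphi_T$ and $h=\hat\varphi-\varphi$. Choose $R_1\in(\rho_1,1)$ with $2(1-\eta)\log(1/R_1)>c$. For the patch length in \eqref{eq:pilot}, $\tau_\kappa(\varphi)\le CR_1^\kappa=o(T^{-1/2})$. Proposition~\ref{prop:upper} gives $h=O_p(T^{-1/2})$, and Lemma~\ref{lem:lln}(b) gives $\hat\Sigma\to\Sigma$ in probability.

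\emph{Step 1: estimated sets and weights.} Eigenvalues of bounded $r\times r$ matrices are H\"older continuous with exponent $1/r$ (Bhatia, 1997, Chapter VIII). Let $\kappa_j$ be \eqref{eq:kappa} with $c_j$ in place of $\hat c_j$. With probability tending to one, $\hat\kappa_j\in\{\kappa_j-1,\kappa_j,\kappa_j+1\}$. Thus $\hat I_j$ is one of three sets whose indicators are predetermined. Let $I_j$ be the one that belongs to $\kappa_j$. The other two differ from it in $\lfloor\alpha_TT\rfloor$ dates, and $|I_j|/T\to1-c/c_j$.

Group the indices $j\le d$ according to the value of $\rho_j$. The set $I_j$ is constant within each group. At a gap, $E_j$ varies continuously with the parameter, and $\varphi_0$ is injective on it by Lemma~\ref{lem:inverse}(b). The sum of the $\hat W_j$ over each group therefore converges in probability to the corresponding sum of the $W_j$. Lemma~\ref{lem:lln}(b) now gives
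\begin{equation}\label{eq:gram}
\hat J\overset p\longrightarrow J(c),\qquad
\frac1T\sum_j\sum_{t\in\hat I_j}\bar Z_t(\hat\varphi)'\hat W_jZ_t\overset p\longrightarrow J(c).
\end{equation}

\emph{Step 2: the propagated term.} By \eqref{eq:prop}, for $t\in H_T$,
\begin{equation}\label{eq:expand}
\bar e_t(\hat\varphi)=\varepsilon_t-Z_th+O(|h|^2Y_t)+\hat r_t,\qquad
\hat r_t=\sum_a\pi_a(\hat\varphi)(x_{t-a}-\bar y_{t-a}).
\end{equation}
Put $\hat\rho_j=\rho_j(\hat\varphi)$. By \eqref{eq:basis}, the row $\hat v_j'\hat\Sigma^{-1}\hat\varphi$ annihilates the invariant subspace of $F_{\hat\varphi}$ for eigenvalues of modulus greater than $\hat\rho_j$. In a Schur basis that starts with this subspace, its product with $F_{\hat\varphi}^{a-1}$ involves only the remaining triangular block. That block has bounded entries and spectral radius $\hat\rho_j$, which converges to a point of $(0,1)$. With probability tending to one, it follows that
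\[
|\hat W_j\pi_a(\hat\varphi)|\le Ca^r\hat\rho_j^{\,a}\quad\text{for all }a\ge1 .
\]
For $t\in\hat I_j$, only lags with $a>\hat\kappa_j$ or $a\ge t$ contribute to $\hat r_t$. By \eqref{eq:kappa},
\[
|\hat W_j\hat r_t|\le CT^{-1/2}e^{-\sqrt{\log T}/2}(\log T)^r\max_{1\le s\le T}|x_s|+CR^tY_0 .
\]
The maximum is $O_p(\sqrt{\log T})$. Hence $\sum_{t\in\hat I_j}\bar Z_t(\hat\varphi)'\hat W_j\hat r_t=o_p(\sqrt T)$. Substituting \eqref{eq:expand} into \eqref{eq:onestep} and using \eqref{eq:gram}, we obtain
\begin{equation}\label{eq:linear}
\sqrt T(\check\varphi-\varphi)=\hat J^{-1}T^{-1/2}\sum_j\sum_{t\in\hat I_j}\bar Z_t(\hat\varphi)'\hat W_j\varepsilon_t+o_p(1).
\end{equation}

\emph{Step 3: the martingale.} Consider an entry of $\varepsilon_t$ multiplied by an entry of $\bar Z_t(\varphi)$ or of its derivative. Its sum over any of the three candidate sets is a martingale of order $O_p(\sqrt T)$. A second-order Taylor expansion shows that replacing $\bar Z_t(\hat\varphi)$ by $\bar Z_t(\varphi)$ changes the double sum in \eqref{eq:linear} by $O_p(1)$.

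Changing a candidate set to $I_j$ alters each of these martingales by one with variance at most $CT\sqrt{\alpha_T}=o(T)$, by the Cauchy--Schwarz inequality. We may thus replace $\hat I_j$ by $I_j$. By Step 1, we may then replace the $\hat W_j$ by the $W_j$, one group at a time. The normalised sum becomes
\[
T^{-1/2}\sum_{t=1}^T\bar Z_t(\varphi)'W(t)\varepsilon_t+o_p(1),\qquad W(t)=\sum_j\one\{t\in I_j\}W_j .
\]
The weight $W(t)$ is $\mathcal F_{t-1}$-measurable, and $W(t)\Sigma W(t)=W(t)$ by orthonormality. By Lemma~\ref{lem:lln}(b), the conditional variance converges in probability to $J(c)$. Bounded fourth moments give the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the limit $N(0,J(c))$. Together with \eqref{eq:gram} and \eqref{eq:linear}, this proves the theorem.
\end{proof}

\end{document}
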